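\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate,geometry,natbib,mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\emph{#1.} }{\hfill$\square$\vspace{5pt}}

\begin{document}

\title{Implementation with strategic firms\\ in a many-to-one matching market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a many-to-one matching market in which firms may state any substitutable and consistent choice function, and we characterize the pure-strategy equilibrium outcomes of two games induced by the firm-optimal stable rule. In the first, workers are sincere. In the second, firms announce their choice functions publicly and workers then report strategically. Both characterizations are in terms of reachability in a directed graph on the firms. When this graph is well connected they become folk theorems: in the second game, each firm need only do as well as it could with the workers who rank it first. The equilibria use trigger choice functions, which in general violate the law of aggregate demand. If stated choice functions must satisfy that law, recognizing equilibrium outcomes is NP-hard in both games. The same proof shows that recognizing Nash equilibrium outcomes of deferred acceptance in a marriage market, with strategic proposers and sincere receivers, is NP-complete.
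\end{abstract}

\section{Introduction}

This paper concerns centralized markets in which each firm may hire several workers, each worker takes at most one job, and firms are described by substitutable choice functions. A stable rule selects a matching that is stable for the stated preferences and choice functions. Which matchings arise in equilibrium depends on who is free to misreport.

\citet{JMO} settle two cases. If all agents are strategic, the Nash equilibrium outcomes of any stable rule are the individually rational matchings. If only workers are strategic and firms satisfy the law of aggregate demand (LAD), the equilibrium outcomes of the firm-optimal stable rule are the stable matchings. They motivate the second case by markets in which firms' choice functions are public. They leave aside the game in which only firms play, pointing to the observation of \citet{Soto12} that it can have unstable equilibrium outcomes.

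A choice function can be public without being true. A regulator can make a firm publish its hiring policy in advance, and can hold the firm to it, but can hardly check that the policy reflects what the firm wants. We therefore ask: \emph{what does the firm-optimal stable rule implement when firms choose the choice functions that are made public?} We answer this question, in pure strategies, for sincere workers (the \emph{firms' game}) and for workers who report strategically after seeing the firms' statements (the \emph{announcement game}).

The answer rests on a strategy that becomes available once firms may state any substitutable and consistent choice function, as they may in the model of \citet{JMO}. A firm can state: ``if all my intended workers are available I hire exactly them, and otherwise I hire everyone available.'' This is a grim trigger written as a choice function. When one firm poaches a worker, the victim raids all the firms that it can, these raid others, and the raids may take the poached worker away again.

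We show that no other statements deter deviations better. This gives exact descriptions of the equilibrium outcomes of the firms' game (Theorem \ref{T1}) and of the announcement game (Theorem \ref{T2}). The second set is also the union, over all stable rules, of the equilibrium outcomes with sincere workers. The results hold whether firms compare outcomes by Blair's order, as in \citet{JMO}, or by complete preferences. Under Blair's order, both descriptions can be checked in polynomial time.

Folk theorems follow (Corollary \ref{folk}). For instance, take a matching that is acceptable to the workers and at which every firm can be raided by two others. It is an equilibrium outcome of the announcement game if and only if each firm does at least as well as it could with the workers who rank it first. Thus publicity alone can secure very little of stability. Finally, if firms must state choice functions that satisfy LAD, recognizing an equilibrium outcome of either game is NP-hard, even for a one-to-one matching with two blocking pairs (Theorem \ref{T3}).

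The closest earlier work concerns responsive preferences. For the worker-optimal rule with sincere workers, equilibrium outcomes are stable in marriage markets \citep{Roth84} but not in many-to-one markets \citep{RS90,Soto12}. \citet{JKK} show that these outcomes include all stable matchings, need not obey the Rural Hospital Theorem, and need not respect the welfare bounds given by the optimal stable matchings. \citet{BT} show that instability in college admissions survives a minimal dishonesty refinement. When the strategic agents have unit demand and the rule is optimal for them, unstable outcomes also occur \citep{Soto08}. In that setting, \citet{HK} show that the acyclicity condition of \citet{Ergin} is necessary and sufficient to exclude them, and \citet{Bando} supports an efficient matching in equilibrium. These papers give examples, particular equilibria, or conditions under which all outcomes are stable. To our knowledge, neither the characterizations nor the hardness result below has appeared before.

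Several ideas are borrowed. Triggers and harshest punishments come from repeated games \citep{Friedman,Abreu}. \citet{Liu} and \citet{LWZ} use intertemporal punishments to sustain unstable outcomes in repeated matching markets, whereas our market clears only once. One-shot folk theorems are known for conditional commitments \citep{KKLS} and for competing mechanisms \citep{Yamashita}. A choice function is a weaker instrument, since it responds only to the set of available workers. Deviations that accept only a target set are in the spirit of the dropping strategies of \citet{KP}; see \citet{Papai} for the unit-demand case. Discounting a blocking pair because of the chain that it sets off recalls the vacuous claims of \citet{TDK}.

Section \ref{model} contains the model and two lemmas. Section \ref{results} treats, in turn, the firms' game, the announcement game, the folk theorems, and the law of aggregate demand. Section \ref{conclusion} concludes.

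\section{Model and preliminaries}\label{model}

Let $W$ be a finite set of \emph{workers} and $F$ a finite set of \emph{firms}. Worker $w$ has a strict order $P_w$ on $F\cup\{\emptyset\}$, with weak order $R_w$. Firm $f$ is \emph{acceptable} to $w$ if $fP_w\emptyset$, and we describe $P_w$ by listing the acceptable firms, best first. Firm $f$ has a choice function $C_f$, with $C_f(X)\subseteq X$ for each $X\subseteq W$. All choice functions, true or stated, are
\begin{itemize}
\item \textbf{substitutable}: $C_f(X)\cap X'\subseteq C_f(X')$ whenever $X'\subseteq X$; and
\item \textbf{consistent}: $C_f(X')=C_f(X)$ whenever $C_f(X)\subseteq X'\subseteq X$.
\end{itemize}
Together these imply \emph{path independence}: $C_f(X\cup Y)=C_f(C_f(X)\cup Y)$. The set of all profiles of such functions is $\mathcal C$. A choice function satisfies \textbf{LAD} if $X'\subseteq X$ implies $|C_f(X')|\le|C_f(X)|$. It is a \textbf{list} if it picks the best available worker, if there is one, from a ranking of some of the workers. Lists satisfy LAD. A \emph{marriage market} is a market in which all true choice functions are lists.

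A \textbf{matching} $\mu$ gives each worker $w$ an element $\mu(w)\in F\cup\{\emptyset\}$, and we write $\mu(f)=\{w:\mu(w)=f\}$. It is \textbf{worker-rational} if $\mu(w)R_w\emptyset$ for each $w$. It is \textbf{individually rational} if, in addition, $C_f(\mu(f))=\mu(f)$ for each $f$. A pair $(f,w)$ \textbf{blocks} $\mu$ if $fP_w\mu(w)$ and $w\in C_f(\mu(f)\cup\{w\})$. An individually rational matching with no blocking pair is \textbf{stable}. We write $I(P,C)$ and $S(P,C)$ for the sets of individually rational and stable matchings.

The set of workers available to $f$ at $\mu$ is
\[
D_f(\mu)=\{w\in W: fR_w\mu(w)\}.
\]
We write $D_f(\mu;P')$ when this set is computed from another profile $P'$. A worker-rational matching $\mu$ is stable if and only if
\begin{equation}\label{stab}
C_f(D_f(\mu))=\mu(f)\quad\text{for each } f\in F.
\end{equation}
Indeed, if $\mu$ is stable, substitutability gives $C_f(D_f(\mu))\subseteq\mu(f)$, and consistency then gives equality. The converse follows from consistency.

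Each market has a firm-optimal stable matching $\mu_F(P,C)$ and a worker-optimal stable matching $\mu_W(P,C)$. They are computed by the two deferred acceptance (DA) algorithms \citep{GS,RS90}. In each step of \emph{firm-proposing} DA, firm $f$ makes offers to $C_f(A_f)$, where $A_f$ is the set of workers who have not yet rejected it, and each worker rejects all offers except the best acceptable one. In each step of \emph{worker-proposing} DA, each worker applies to the best acceptable firm that has not yet rejected her, and each firm rejects the current applicants that it does not choose. Both algorithms stop at the first step without rejections.

\paragraph{How firms compare outcomes.} We write $Y\succeq_f X$ when firm $f$, holding $Y$, has no reason to deviate to $X$. We allow two specifications:
\begin{itemize}
\item[(B)] $Y\succeq_f X$ if and only if $Y=C_f(Y\cup X)$. This is the order of \citet{Blair}, used by \citet{JMO}.
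\item[(U)] $\succeq_f$ is a complete and transitive relation under which $C_f(X)$ is the unique best subset of $X$, for each $X$.
\end{itemize}
Unless we say otherwise, our results hold in both cases. In both cases,
\begin{align}
Y\succeq_f C_f(X)&\iff Y\succeq_f X'\text{ for each }X'\subseteq X,\label{E1}\\
\text{for }Y\subseteq X:\qquad Y\succeq_f C_f(X)&\iff Y=C_f(X).\label{E2}
\end{align}
This is immediate in case (U), and follows from path independence and consistency in case (B).

\paragraph{Two lemmas.} For $X\subseteq W$, let $C^X_f$ be the choice function $C^X_f(Y)=Y\cap X$. The first lemma tells us when a firm obtains $X$ by stating it.

\begin{lemma}\label{bound}
Let $C'\in\mathcal C$ and let $\nu$ be a worker-rational matching.
\begin{enumerate}[(a)]
\item If $C'_g(D_g(\nu))\subseteq\nu(g)$ for each firm $g$, then in firm-proposing DA at $(P,C')$ no firm $g$ is rejected by a worker of $D_g(\nu)$.
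\item If $X\subseteq\nu(f)$ and $C'_g(D_g(\nu))\subseteq\nu(g)$ for each $g\neq f$, then $\mu_F(P,C^X_f,C'_{-f})(f)=X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the first step in which some firm $g$ is rejected by some $w\in D_g(\nu)$. As $g$ is acceptable to $w$, she has in this step an offer from a firm $h$ with $hP_wgR_w\nu(w)$. Hence $w\in D_h(\nu)$. At the start of the step $D_h(\nu)\subseteq A_h$, so substitutability gives $w\in C'_h(D_h(\nu))\subseteq\nu(h)$. This contradicts $hP_w\nu(w)$.

(b) The profile $(C^X_f,C'_{-f})$ satisfies the hypothesis of (a). Firm $f$ makes offers to $X$, and none is rejected because $X\subseteq D_f(\nu)$.
\end{proof}

Given $C'\in\mathcal C$, the \emph{workers' game} is the game in which workers state a profile $P'$, the outcome is $\mu_F(P',C')$, and workers evaluate it by $P$. The next lemma is Theorem 2 of \citet{JMO} without the assumption of LAD. We need this version because announced choice functions may violate LAD.

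\begin{lemma}\label{workers}
For each $C'\in\mathcal C$, the set of pure Nash equilibrium outcomes of the workers' game is $S(P,C')$.
\end{lemma}

\begin{proof}
Let $P'$ be an equilibrium with outcome $\mu$. A worker can always reject all firms, so $\mu\in I(P,C')$. Suppose that $(f,w)$ blocks $\mu$ at $(P,C')$. Let $P''$ be obtained from $P'$ by having $w$ list only $f$, and let $\nu=\mu_F(P'',C')$. This deviation is not profitable, so $\nu(w)=\emptyset$. For each firm $g$, put $E_g=D_g(\nu;P'')\setminus\{w\}$. By \eqref{stab} and consistency, $C'_g(E_g)=\nu(g)$.

Let $\nu'$ be obtained from $\nu$ by giving $w$ the best element of $F\cup\{\emptyset\}$ under $P'_w$. Then $D_g(\nu';P')$ equals $E_g\cup\{w\}$ if $g=\nu'(w)$, and equals $E_g$ otherwise. By substitutability, Lemma \ref{bound}(a) applies to $\nu'$ at $(P',C')$. Hence $\mu(f)=C'_f(A_f)$ for some $A_f\supseteq E_f$. By path independence,
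\[
w\in C'_f(\mu(f)\cup\{w\})=C'_f(A_f\cup\{w\}).
\]
Substitutability now gives $w\in C'_f(E_f\cup\{w\})=C'_f(D_f(\nu;P''))=\nu(f)$, a contradiction.

Conversely, let $\mu\in S(P,C')$. Let each matched worker list only her employer, and let the others list no firm. At any matching that is worker-rational for these reports, the set available to $f$ is $\mu(f)$. By \eqref{stab}, the outcome is $\mu$. Suppose that $w$ deviates and obtains $f$ with $fP_w\mu(w)$. Under the new reports, the set available to $f$ at the new outcome is $\mu(f)\cup\{w\}$. By \eqref{stab}, $w\in C'_f(\mu(f)\cup\{w\})$, so $(f,w)$ blocks $\mu$ at $(P,C')$, a contradiction.
\end{proof}

\section{Implementation with strategic firms}\label{results}

We fix the true market $(P,C)$. All strategies are pure. A game \textbf{implements} a set of matchings if (i) every equilibrium outcome belongs to the set, and (ii) every member of the set is an equilibrium outcome.

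\subsection{The retaliation-stable correspondence}

A \textbf{stable rule} is a function $\psi$ that selects $\psi(C')\in S(P,C')$ for each $C'\in\mathcal C$. The \textbf{firm-optimal stable rule} is $\psi_F(C')=\mu_F(P,C')$.

\begin{definition}
A profile $C'\in\mathcal C$ is a \textbf{Nash equilibrium} of the game induced by $\psi$ if $\psi(C')(f)\succeq_f\psi(\widehat C_f,C'_{-f})(f)$ for each firm $f$ and each choice function $\widehat C_f$. The \textbf{firms' game} is the game induced by $\psi_F$.
\end{definition}

Let $\mu$ be worker-rational. Its \textbf{raid graph} $G_\mu$ has vertex set $F$, and has an arc $g\to h$ whenever some $w\in\mu(h)$ satisfies $gP_wh$. We write $G_\mu-f$ for this graph with $f$ deleted. Paths and cycles are directed, and each vertex is reachable from itself. For $X\subseteq W$, let
\[
Z_f(X)=\{g\neq f:\ g\text{ is reachable in }G_\mu-f\text{ from some }h\neq f\text{ with }\mu(h)\cap X\neq\emptyset\}.
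\]
These are the firms that can be drawn into a chain of raids when $f$ tries to hire $X$.

\begin{definition}\label{safe}
A set $X\subseteq W$ is \textbf{safe} for $f$ at $\mu$ if $X\subseteq D_f(\mu)$ and $fP_wg$ for all $w\in X$ and $g\in Z_f(X)$. A worker-rational matching $\mu$ is \textbf{retaliation-stable} if $\mu(f)\succeq_fX$ for each firm $f$ and each set $X$ that is safe for $f$ at $\mu$. The set of these matchings is $\mathcal R$.
\end{definition}

The \textbf{trigger profile} $T^\mu$ is defined by
\[
T^\mu_f(X)=\begin{cases}\mu(f)&\text{if }\mu(f)\subseteq X,\\ X&\text{otherwise.}\end{cases}
\]
To see that $T^\mu\in\mathcal C$, take $X'\subseteq X$. If $\mu(f)\subseteq X'$, the choices from $X$ and $X'$ coincide. If not, $T^\mu_f(X')=X'$, so substitutability holds. In this second case, $T^\mu_f(X)\subseteq X'$ forces $X'=X$, so consistency holds as well.

\begin{theorem}\label{T1}
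The firms' game implements $\mathcal R$ in Nash equilibrium. Each $\mu\in\mathcal R$ is the outcome of the equilibrium $T^\mu$.
\end{theorem}

\begin{proof}
\textbf{(i)} Let $C'$ be a Nash equilibrium with outcome $\mu$. Then $\mu\in S(P,C')$, so $\mu$ is worker-rational. Let $X$ be safe for $f$ at $\mu$, and write $Z=Z_f(X)$. It suffices to show that $f$ obtains $X$ by stating $C^X_f$.

Define $\nu(w)=f$ for $w\in X$. For $w\notin X$, let $\nu(w)$ be the $P_w$-best element of $\{\mu(w)\}\cup Z$. Since $X$ is safe, every worker $w$ satisfies
\[
\nu(w)R_w\mu(w)\qquad\text{and}\qquad \nu(w)R_wg\ \text{ for each }g\in Z.
\]
In particular, $\nu$ is worker-rational. We check that $C'_g(D_g(\nu))\subseteq\nu(g)$ for each $g\neq f$.

If $g\in Z$, then $D_g(\nu)=\nu(g)$ and there is nothing to prove. If $g\notin Z$, then $\mu(g)\cap X=\emptyset$ and no arc leads from $Z$ to $g$. Hence all workers of $\mu(g)$ remain with $g$, and
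\[
\mu(g)\subseteq\nu(g)\subseteq D_g(\nu)\subseteq D_g(\mu).
\]
By \eqref{stab} and consistency, $C'_g(D_g(\nu))=\mu(g)\subseteq\nu(g)$.

Lemma \ref{bound}(b) now gives $\psi_F(C^X_f,C'_{-f})(f)=X$. Therefore $\mu(f)\succeq_fX$, and $\mu\in\mathcal R$.

\medskip\noindent\textbf{(ii)} Let $\mu\in\mathcal R$. At $T^\mu$, each firm $g$ first makes offers to $\mu(g)$ and none is rejected. Thus $\psi_F(T^\mu)=\mu$. Let $f$ state any $\widehat C_f$, let $\nu$ be the resulting matching, and put $X=\nu(f)$. It suffices to show that $X$ is safe for $f$ at $\mu$.

For $g\neq f$, \eqref{stab} gives $\nu(g)=T^\mu_g(D_g(\nu))\supseteq\mu(g)\cap D_g(\nu)$. So no worker of $\mu(g)$ is worse off at $\nu$ than at $\mu$. The same is true of workers unmatched at $\mu$, since $\nu$ is worker-rational. Hence $X\subseteq D_f(\mu)$.

Call $g\neq f$ \emph{triggered} if $\mu(g)\not\subseteq D_g(\nu)$. A triggered firm has $\nu(g)=D_g(\nu)$, which means that
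\begin{equation}\label{trig}
\nu(w)R_wg\quad\text{for each }w\in W.
\end{equation}
If $h\neq f$ and $w\in\mu(h)\cap X$, then $\nu(w)=fP_wh$, so $h$ is triggered. If $g$ is triggered and $g\to h$ is an arc of $G_\mu-f$, then some $w\in\mu(h)$ has $\nu(w)R_wgP_wh$, so $h$ is triggered too. Thus all firms in $Z_f(X)$ are triggered. By \eqref{trig}, each $w\in X$ prefers $f$ to each of them, so $X$ is safe.
\end{proof}

\begin{example}\label{ex1}\upshape
Consider the marriage market with the following preferences and lists, where $i=1,2$:
\[
P_{w_0}:h_1,h_2,g;\qquad P_{w_i}:g,f,h_i;\qquad f:w_1,w_2;\qquad g:w_0;\qquad h_i:w_i.
\]
Let $\mu(w_0)=g$ and $\mu(w_i)=h_i$. Both $(f,w_1)$ and $(f,w_2)$ block $\mu$. However, $h_i\to g$ is an arc and $w_i$ prefers $g$ to $f$, so only the empty set is safe for $f$. Every other firm has its best set. Hence $\mu\in\mathcal R\setminus S(P,C)$.
\end{example}

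\subsection{The weakly retaliation-stable correspondence}

The \textbf{announcement game} has two stages. First, firms simultaneously announce $C'\in\mathcal C$. Then workers observe $C'$ and play the workers' game. In a \textbf{subgame perfect equilibrium}, workers play a Nash equilibrium after every announcement, and firms play a Nash equilibrium given these continuations.

Here a deviating firm faces a further threat. The firms on a cycle of the raid graph can trigger one another even if none of them has lost a worker to the deviator. Accordingly, let
\[
Z^*_f(X)=Z_f(X)\cup\{g\neq f:\ g\text{ is reachable in }G_\mu-f\text{ from a cycle of }G_\mu-f\}.
\]

\begin{definition}
A set $X$ is \textbf{strongly safe} for $f$ at $\mu$ if $X\subseteq D_f(\mu)$ and $fP_wg$ for all $w\in X$ and $g\in Z^*_f(X)$. A worker-rational matching $\mu$ is \textbf{weakly retaliation-stable} if $\mu(f)\succeq_fX$ for each firm $f$ and each set $X$ that is strongly safe for $f$ at $\mu$. The set of these matchings is $\mathcal R^*$.
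\end{definition}

\begin{theorem}\label{T2}
The announcement game implements $\mathcal R^*$ in subgame perfect equilibrium. Moreover, $\mu\in\mathcal R^*$ if and only if $\mu$ is a Nash equilibrium outcome of the game induced by some stable rule.
\end{theorem}

\begin{proof}
By Lemma \ref{workers}, the maps from announcements to outcomes that equilibrium play of the workers can generate are exactly the stable rules. The two assertions are therefore equivalent, and we prove the second.

\medskip\noindent\textbf{(i)} Let $C'$ be a Nash equilibrium for a stable rule $\psi$, with outcome $\mu\in S(P,C')$. Let $X$ be strongly safe for $f$ at $\mu$, and let $\nu=\psi(C^X_f,C'_{-f})$. By \eqref{stab}, $\nu(f)=X\cap D_f(\nu)$. It suffices to show that $\nu(f)=X$.

Put $Q=F\setminus(Z^*_f(X)\cup\{f\})$. The subgraph of $G_\mu$ on $Q$ has no cycle, and every arc that ends in $Q$ starts in $Q\cup\{f\}$. Call $g\in Q$ a \emph{raider} if some $w\in\nu(g)$ has $gP_w\mu(w)$. We claim that there are no raiders.

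Otherwise, choose a raider $g$ that receives no arc from another raider, and let $v\in\mu(g)$. Since $g\notin Z_f(X)$, we have $v\notin X$, and so $\nu(v)\neq f$. If $\nu(v)P_vg$, then $\nu(v)$ is a firm with an arc to $g$. It then belongs to $Q$ and is a raider, contrary to the choice of $g$. Hence $\mu(g)\subseteq D_g(\nu)$. Now take $w\in\nu(g)=C'_g(D_g(\nu))$ with $gP_w\mu(w)$. By substitutability, $w\in C'_g(\mu(g)\cup\{w\})$. So $(g,w)$ blocks $\mu$ at $(P,C')$. This contradiction proves the claim.

Suppose that some $w\in X$ has $\nu(w)P_wf$. Since $fR_w\mu(w)R_w\emptyset$, she is matched at $\nu$ to a firm that she prefers to $\mu(w)$. Since $X$ is strongly safe, this firm belongs to $Q$, and so it is a raider. This is impossible. Hence $X\subseteq D_f(\nu)$ and $\nu(f)=X$. Therefore $\mu\in\mathcal R^*$.

\medskip\noindent\textbf{(ii)} Let $\mu\in\mathcal R^*$. As before, $\mu=\mu_F(P,T^\mu)$. Define a stable rule by $\psi(T^\mu)=\mu$ and $\psi(C')=\mu_W(P,C')$ for $C'\neq T^\mu$. We show that $T^\mu$ is a Nash equilibrium. First, $\mu(f)\succeq_f\mu(f)$. In case (B) this is equivalent to $\mu(f)\succeq_f\emptyset$, which holds because the empty set is strongly safe. Now let $f$ state $\widehat C_f\neq T^\mu_f$, and let $X$ be the set that it receives in worker-proposing DA. It suffices to show that $X$ is strongly safe.

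A firm $g\neq f$ never rejects a worker of $\mu(g)$, and workers apply only to acceptable firms. Hence $X\subseteq D_f(\mu)$. For $g\neq f$, let $t(g)$ be the first step in which all workers of $\mu(g)$ apply to $g$, with $t(g)=\infty$ if there is no such step. Firm $g$ rejects nobody before step $t(g)$.

Let $g\to h$ be an arc of $G_\mu-f$ with $t(h)<\infty$. Some worker of $\mu(h)$ prefers $g$ to $h$, and so was rejected by $g$ before step $t(h)$. Thus $t(g)<t(h)$. It follows that $t=\infty$ on every cycle of $G_\mu-f$, and that the value $\infty$ propagates along the arcs of this graph. Also, if $h\neq f$ and $w\in\mu(h)\cap X$, then $w$ never applied to $h$, which would have kept her. So $t(h)=\infty$.

Therefore no firm in $Z^*_f(X)$ ever rejects a worker. Each $w\in X$ was rejected by every firm that she prefers to $f$. Hence $X$ is strongly safe.
\end{proof}

The next result locates the two sets. It also shows that, under Blair's order, only blocking pairs need to be examined.

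\begin{proposition}\label{pairs}
We have $S(P,C)\subseteq\mathcal R\subseteq\mathcal R^*$ and $\mathcal R\subseteq I(P,C)$. In case (B), a matching $\mu$ belongs to $\mathcal R$ (respectively, $\mathcal R^*$) if and only if it is individually rational and has no blocking pair $(f,w)$ with $\{w\}$ safe (respectively, strongly safe) for $f$. In that case, membership in either set can be decided in polynomial time, given access to the true choice functions.
\end{proposition}

\begin{proof}
The first inclusion follows from \eqref{stab}, \eqref{E1} and \eqref{E2}. The second holds because strongly safe sets are safe. The third follows from \eqref{E2}, because $C_f(\mu(f))$ is safe for $f$.

Consider case (B) and the set $\mathcal R$; the argument for $\mathcal R^*$ is the same. The conditions are necessary because $\mu(f)\succeq_f\emptyset$ means $\mu(f)=C_f(\mu(f))$, and because $\mu(f)\succeq_f\{w\}$ fails when $(f,w)$ blocks. Conversely, assume the conditions and let $X$ be safe for $f$. Subsets of $X$ are safe. If $w\in C_f(\mu(f)\cup X)\setminus\mu(f)$, then $(f,w)$ blocks $\mu$ by substitutability and $\{w\}$ is safe, which is excluded. So $C_f(\mu(f)\cup X)\subseteq\mu(f)$. Consistency and individual rationality give equality, that is, $\mu(f)\succeq_fX$.

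Finally, the blocking pairs are found with at most $|F||W|$ evaluations of choice functions, and $Z_f(\{w\})$ and $Z^*_f(\{w\})$ are found by graph search.
\end{proof}

\subsection{Folk theorems}

Let $B_f$ be the set of workers whose best element of $F\cup\{\emptyset\}$ is $f$. Firm $f$ can secure any $X\subseteq B_f$ by stating $C_f^X$. It obtains no worker outside $B_f$ if its rivals accept everyone. Thus $C_f(B_f)$ is its minmax outcome. Let $U_f(\mu)$ consist of $\mu(f)$ and the unmatched workers to whom $f$ is acceptable.

\begin{corollary}\label{folk}
Let $\mu$ be worker-rational.
\begin{enumerate}[(a)]
\item Suppose that $G_\mu-f$ is strongly connected for each $f$. Then $\mu$ is an equilibrium outcome of the firms' game if and only if $\mu(f)\succeq_fC_f(B_f)$ and $\mu(f)=C_f(U_f(\mu))$ for each $f$.
\item Suppose that each firm receives arcs from at least two firms in $G_\mu$. Then $\mu$ is an equilibrium outcome of the announcement game if and only if $\mu(f)\succeq_fC_f(B_f)$ for each $f$.
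\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $X\subseteq D_f(\mu)$. If $X\subseteq U_f(\mu)$, then $Z_f(X)=\emptyset$. Otherwise $X$ contains a worker of another firm, and $Z_f(X)=F\setminus\{f\}$. So the safe sets are the subsets of $U_f(\mu)$ and the subsets of $B_f$. Apply Theorem \ref{T1}, \eqref{E1} and \eqref{E2}.

(b) Every vertex of $G_\mu-f$ receives an arc of that graph. Following arcs backwards shows that every vertex is reachable from a cycle. Hence $Z^*_f(X)=F\setminus\{f\}$ for each $X$, and the strongly safe sets are the subsets of $B_f$. Apply Theorem \ref{T2} and \eqref{E1}.
\end{proof}

Both hypotheses hold, for instance, if there are at least three firms and each employs one worker who ranks it below all other firms. The next example shows that a single firm can be enough to deter all poaching.

\begin{example}\upshape
Take any market and add a firm $a$ and a worker $x$. Every old worker ranks $a$ first, but $a$ wants only $x$. Worker $x$ finds all firms acceptable and ranks $a$ last among them. Old firms ignore $x$ when choosing. Extend each matching $\mu$ of the old market by $\mu(x)=a$. The stable matchings of the new market are just the extensions of the old ones.

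Let $\mu$ be individually rational in the old market. Every old firm has an arc to $a$. Hence each set that is safe for an old firm $f$ is contained in $U_f(\mu)\cup\{x\}$. By Theorem \ref{T1}, if $\mu$ employs all workers, then it is an equilibrium outcome of the firms' game.

Also, $a$ forms a cycle with each old firm that hires someone. If at least two old firms hire, then every set that is strongly safe for an old firm is contained in $\{x\}$. By Theorem \ref{T2}, $\mu$ is then an equilibrium outcome of the announcement game.
\end{example}

\subsection{The law of aggregate demand}

Unlike truthfulness, LAD can be checked from a firm's statement, so a clearinghouse could require it. This removes some equilibrium outcomes.

In Example \ref{ex1}, let $\mu$ be stable at a profile $C'$ that satisfies LAD. Then $C'_g(\{w_0,w_1,w_2\})=\{w_0\}$, so $C'_g(\{w_1,w_2\})\subseteq\{w_j\}$ for some $j\in\{1,2\}$. Let $i$ be the other index. Lemma \ref{bound}(b), applied to $\nu(w_i)=f$, $\nu(w_j)=g$ and $\nu(w_0)=h_1$, shows that $f$ obtains $w_i$ by listing only her. Thus $\mu$ is no longer an equilibrium outcome of the firms' game.

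Under LAD a firm can answer the loss of one worker with only one raid, so different punishments compete for the same firms. As a result, there is no analogue of the test in Proposition \ref{pairs} unless $\mathrm P=\mathrm{NP}$. We use two known results:
\begin{itemize}
\item Given a directed graph and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ \citep{FHW}.
\item If all choice functions are substitutable, consistent and satisfy LAD, each firm hires the same number of workers in all stable matchings. This is the Rural Hospital Theorem \citep{Alkan}.
\end{itemize}

\begin{theorem}\label{T3}
Suppose that firms may state only choice functions that satisfy LAD, or that they may state only lists. Under either restriction, and in both the firms' game and the announcement game, it is NP-hard to decide whether a given matching of a marriage market is an equilibrium outcome. This holds even if the matching is individually rational, matches all agents, and has exactly two blocking pairs. For the firms' game with lists, the problem is NP-complete.
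\end{theorem}

\begin{proof}
Take an instance of the disjoint paths problem, without loops. Add vertices $a,b$ and arcs $(t_1,a)$, $(a,s_1)$, $(t_2,b)$, $(b,s_2)$. Then subdivide every arc by a new vertex, its \emph{midpoint}, and call the resulting graph $K$. The paths exist if and only if $K$ has two vertex-disjoint cycles, one through $a$ and one through $b$.

For each vertex $y$ of $K$, create a firm $y$ and a worker $w_y$. Worker $w_y$ lists the in-neighbors of $y$, in any order, followed by $y$. In addition, $w_a$ inserts $b$ immediately above $a$, and $w_b$ inserts $a$ immediately above $b$. The true lists of the firms are
\[
a:w_b,w_a;\qquad b:w_a,w_b;\qquad y:w_y\ \text{ for }y\neq a,b.
\]
Let $\mu(w_y)=y$ for each $y$. This matching is individually rational, and its blocking pairs are $(a,w_b)$ and $(b,w_a)$. By \eqref{E1} and \eqref{E2}, only $a$ and $b$ can gain by deviating. Firm $a$ gains if it obtains $\{w_b\}$, and does not gain from any set without $w_b$. The same holds with $a$ and $b$ exchanged.

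\medskip\noindent\textbf{(1) If the cycles exist, then $\mu$ is an equilibrium outcome.} Let each firm $x$ on one of the two cycles list $w_x$ and then the worker of its successor on that cycle. Let each other firm $x$ list only $w_x$. The firm-optimal stable matching is $\mu$.

Suppose that, after some deviation by $a$, a stable matching $\nu$ has $\nu(w_b)=a$. Let $b=x_0,x_1,\dots,x_k=b$ be the cycle through $b$, which avoids $a$. Worker $w_{x_0}$ prefers her partner at $\nu$ to $x_0$. Suppose that $w_{x_i}$ prefers her partner to $x_i$, where $i<k$. Then $x_i$ would hire $w_{x_{i+1}}$. By stability, that worker weakly prefers her partner to $x_i$, and hence strictly prefers it to $x_{i+1}$. By induction, $w_b$ weakly prefers her partner $a$ to $x_{k-1}$, which is false.

The argument for $b$ is symmetric. So these lists form an equilibrium of the firms' game. They also form an equilibrium of the announcement game, because Lemma \ref{workers} lets workers select the firm-optimal stable matching after every announcement.

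\medskip\noindent\textbf{(2) If $\mu$ is an equilibrium outcome, then the cycles exist.} Let $C'$ be the firms' equilibrium profile. It satisfies LAD, and $\mu\in S(P,C')$. For each firm $x$, let $O_x=\{w_y:(x,y)\text{ is an arc of }K\}$. Since $O_x\subseteq D_x(\mu)$, LAD and \eqref{stab} give $|C'_x(O_x)|\le1$. Put $\sigma(x)=y$ if $C'_x(O_x)=\{w_y\}$, and leave $\sigma(x)$ undefined if $C'_x(O_x)=\emptyset$.

We claim that $b$ lies on a cycle of $\sigma$ that avoids $a$. Suppose not. Let $Y$ be the set of firms in the sequence $b,\sigma(b),\sigma^2(b),\dots$, continued as long as it is defined and cut just before the first occurrence of $a$, if there is one. Then
\[
Y\setminus\{b\}\subseteq\sigma(Y)\subseteq(Y\cup\{a\})\setminus\{b\}.
\]
Define a matching $\nu$ as follows:
\begin{itemize}
\item $w_b$ goes to $a$, and $w_a$ goes to her first choice;
\item for $y\in Y\setminus\{b\}$, $w_y$ goes to her best firm among those $x\in Y$ with $\sigma(x)=y$;
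\item every other worker $w_y$ stays with $y$.
\end{itemize}
No worker is worse off than at $\mu$, and $w_y$ is strictly better off for each $y\in Y\cup\{a\}$. We check that $C'_x(D_x(\nu))\subseteq\nu(x)$ for each $x\neq a$.

If $x\notin Y$, then $\mu(x)\subseteq\nu(x)\subseteq D_x(\nu)\subseteq D_x(\mu)$, and consistency gives $C'_x(D_x(\nu))=\mu(x)\subseteq\nu(x)$.

If $x\in Y$, then $D_x(\nu)\subseteq O_x$. Indeed, $w_x$ prefers her new partner to $x$ and, when $x=b$, so does $w_a$. Let $w_y\in C'_x(D_x(\nu))$. If $x$ is a midpoint, $O_x$ is a singleton. If it is not, every worker of $O_x$ ranks $x$ first. In both cases $D_x(\nu)=O_x$, and so $y=\sigma(x)$. By construction, $w_y$ weakly prefers $\nu(w_y)$ to $x$. Since $w_y\in D_x(\nu)$, it follows that $\nu(w_y)=x$.

By Lemma \ref{bound}(b), if $a$ lists only $w_b$, it obtains her in the firm-optimal stable matching. By the Rural Hospital Theorem, it then obtains her in every stable matching. So the deviation is profitable in the firms' game and, by Lemma \ref{workers}, in the announcement game. This contradiction proves the claim.

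By symmetry, $a$ lies on a cycle of $\sigma$ that avoids $b$. Distinct cycles of a partial function are disjoint, and $\sigma$ follows arcs of $K$. Hence the two cycles exist.

\medskip
The construction takes polynomial time, so (1) and (2) prove NP-hardness. In the firms' game with lists, an equilibrium profile is a certificate of polynomial size. A firm's true list is always a best response in this game \citep{DF,Roth82}, so the certificate can be checked with $|F|+1$ runs of DA. Hence that problem is in NP.
\end{proof}

\section{Concluding Remarks}\label{conclusion}

The implementation of stable matchings in the workers' game depends on the firms' choice functions being true, and not only on their being public. When firms may publish any substitutable and consistent choice function, they can write punishments for poaching into their statements, and the stable rule carries them out. Theorems \ref{T1} and \ref{T2} identify exactly which matchings can be sustained in this way. Requiring LAD removes some of them. It does not restore stability, as the equilibria in the proof of Theorem \ref{T3} show, and it makes the remaining outcomes hard to recognize.

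Like those of \citet{JMO}, our results concern pure strategies and do not exclude weakly dominated ones. We do not know which retaliation-stable matchings survive such a refinement. We have also not characterized the equilibrium outcomes of the worker-optimal stable rule when firms have complete preferences. Theorem \ref{T2} shows only that they belong to $\mathcal R^*$.

\end{document}
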